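\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Nm}{Nm}
\newcommand{\Cs}{C_{\text{sum}}}
\newcommand{\Cm}{C_{\text{MIMO}}^{\text{sum}}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}

\title{An Arithmetic Criterion for High-SNR Tightness of an Upper Bound on the Sum Capacity of the Symmetric Two-Cell Downlink with Finite Backhaul}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the upper bound of Yang, Liu, Kang and Shamai on the sum capacity of the real Gaussian downlink with two base stations, two users and finite backhaul can be improved at high SNR. Let $a$ and $b$ be the cross gains, with $ab\neq0,1$. For symmetric networks ($|a|=|b|$, equal powers $P$, equal backhaul capacities), the gap between the bound and the sum capacity vanishes as $P\to\infty$, uniformly in the backhaul capacity, if and only if $ab=-1$ or $1/(1-ab)$ is a strong Pisot number, i.e., an algebraic integer whose other conjugates all lie in $(0,1)$. For these gains we find the sum capacity to within $O(1/P)$. For all others, the bound can be lowered by a positive constant at some backhaul capacity. The lower bound uses coset codes over a number ring. The converse also covers asymmetric networks: at high SNR, the sum capacity of full cooperation can be approached with vanishing excess backhaul only if $1/(1-ab)$ is a strong Pisot number.
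\end{abstract}

\section{Introduction}
In downlink multicell processing, a central processor serves mobile users through base stations to which it is connected by backhaul links. Unlimited backhaul turns the system into a MIMO broadcast channel. Several schemes are known for finite backhaul. In \cite{Simeone,Park}, the central processor computes the antenna signals and compresses them, which introduces quantization noise. Reverse compute-and-forward \cite{HongCaire}, which builds on \cite{NazerGastpar}, precodes the messages over a finite field and avoids this noise, but pays a penalty when the channel gains are not integers. Correlated codewords are used in \cite{LiuKang}, with a corrected analysis in \cite{WWZ}. Distributed decode-forward \cite{DDF} and generalized compression give approximations of capacity to within a constant number of bits \cite{WWZ,PatilYu,Ganguly}.

For two base stations and two users, Yang, Liu, Kang and Shamai \cite{YLKS} derived an upper bound on the sum capacity from the converse methods for the multiple access diamond channel \cite{KangLiu,BidokhtiKramer}, and extended it to the capacity region in \cite{YLKS2}. In their two examples, both symmetric, a gap to the known achievable rates remains at medium backhaul capacity. Such a gap may come from the schemes or from the bound, and a constant-gap approximation cannot tell which.

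In this paper, we determine at high SNR which symmetric networks with cross gains $a,b$, $ab\neq0,1$, admit a better upper bound. The answer depends on the arithmetic of $q=1/(1-ab)$. If $q$ is a strong Pisot number, we construct codes that come within $O(1/P)$ of the bound of \cite{YLKS} at every backhaul capacity, where $P$ is the transmit power. An example is $a=b=\varphi^{-1/2}$, with $\varphi$ the golden ratio. The same accuracy is possible for $ab=-1$. In every other case, including both pairs of gains used in \cite{YLKS}, the bound exceeds the sum capacity by a nonvanishing amount at some backhaul capacity. The converse makes no assumption on the structure of the code. For asymmetric networks we give a necessary condition and a sufficient condition for approaching the broadcast sum capacity at high SNR with vanishing excess backhaul. They coincide when $ab$ is rational.

Arithmetic properties of channel gains are known to affect degrees of freedom \cite{Etkin}, and signal alignment gives compute-and-forward full degrees of freedom for almost all gains \cite{Niesen}. Those results concern the coefficient of $\log P$, whereas ours concern the constant term. Rings of algebraic integers have been used for compute-and-forward in \cite{Huang,Lyu}. Strong Pisot numbers, also called strong PV numbers, come from the study of discrete sets closed under the operation $(x,y)\mapsto qx+(1-q)y$ \cite{Pinch,FGH,Campbell}. Our converse shows that this operation constrains every code that wastes neither rate nor backhaul. Its last, purely number-theoretic step is taken from \cite{Campbell,Ferguson}.

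\section{System Model}
We use the 2-user Gaussian multiple access diamond channel of \cite{YLKS}. The source (central processor) has two independent, uniformly distributed messages $W_1$ and $W_2$ of rates $R_1$ and $R_2$. In a code of length $n$, it maps them to two indices, taking at most $2^{nC_1}$ and $2^{nC_2}$ values. Relay (base station) $j$ maps the $j$th index to a word $X_j\in\mathbb{R}^n$ of squared length at most $nP_j$. The destinations (mobile users) receive
\begin{align}
\begin{bmatrix}Y_1\\Y_2\end{bmatrix}=\begin{bmatrix}S_1\\S_2\end{bmatrix}+\begin{bmatrix}Z_1\\Z_2\end{bmatrix},\qquad
S=\begin{bmatrix}S_1\\S_2\end{bmatrix}\triangleq\mathbf{H}\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad
\mathbf{H}\triangleq\begin{bmatrix}1&a\\b&1\end{bmatrix},\nonumber
\end{align}
where words are written as rows and the noise samples are independent standard Gaussian variables. Destination $k$ estimates $W_k$ from $Y_k$. A rate pair is achievable if the average error probability can be made to vanish as $n\to\infty$. The sum capacity $\Cs$ is the supremum of $R_1+R_2$ over achievable pairs. Logarithms are to base 2.

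We assume throughout that $ab\notin\{0,1\}$, i.e., both cross links are present and $\mathbf{H}$ is invertible. We write $P\triangleq\sqrt{P_1P_2}$. \emph{High SNR} means that $P\to\infty$ with $a$, $b$ and $P_1/P_2$ fixed, while $C_1$ and $C_2$ may depend on $P$. The network is \emph{symmetric} if $|a|=|b|$, $P_1=P_2$ and $C_1=C_2=C$.

\section{High-SNR Tightness of the Upper Bound for the 2-User Gaussian Multiple Access Diamond Channel}
Define
\begin{align}
q&\triangleq\frac{1}{1-ab}, & f_A&\triangleq C_1+\tfrac12\log\left(1+\max\{a^2,1\}P_2\right),\nonumber\\
L&\triangleq\log\left(|1-ab|P\right), & f_B&\triangleq C_2+\tfrac12\log\left(1+\max\{b^2,1\}P_1\right),\nonumber
\end{align}
and
\begin{align}
\varepsilon(P)\triangleq\frac12\log\left(1+\frac{q^2}{P^2}\left[1+q^2(a+b)^2+(1+b^2)P_1+(1+a^2)P_2\right]\right)=O(1/P).\nonumber
\end{align}
Let $\Cm(\rho)$ be the sum capacity of the broadcast channel $\mathbf{H}$ under the input covariance constraint with diagonal entries $P_1,P_2$ and off-diagonal entries $\rho P$. Zero-forcing dirty-paper coding \cite{CaireShamai} gives $\Cm(0)\geq L$. Letting the receivers cooperate gives
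\begin{align}
2^{2\Cm(\rho)}\leq1+(1+b^2)P_1+(1+a^2)P_2+2\rho(a+b)P+(1-\rho^2)P^2/q^2,\nonumber
\end{align}
and completing the square in $\rho$ shows that $\Cm(\rho)\leq L+\varepsilon(P)$. Thus $L$ is the sum capacity of full cooperation, up to $O(1/P)$.

Let $\bar C$ denote the upper bound of \cite[Theorem 1]{YLKS}. It maximizes over $\rho$ the minimum of four cut values and, on certain intervals containing $0$, a fifth term. At $\rho=0$ the cut values are $f_A$, $f_B$, $C_1+C_2$ and $\Cm(0)$, and the fifth term is the mean of the last two. The first three cut values are largest at $\rho=0$. Hence\footnote{The second inequality of \cite[Theorem 1]{YLKS} is printed with the maximization restricted to these intervals, while its proof gives the fifth term only for codes whose correlation lies in them. The estimate (\ref{sandwich}) holds under either reading, and also for the bound formed from the four cuts alone.}
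\begin{align}
B\leq\bar C\leq B+\varepsilon(P),\qquad B\triangleq\min\{f_A,\ f_B,\ C_1+C_2,\ L\}.\label{sandwich}
\end{align}

A \emph{strong Pisot number} is a real algebraic integer all of whose other conjugates lie in the interval $(0,1)$. Ordinary integers are included. Such a number cannot itself lie in $(0,1)$, because the product of all its conjugates is an integer. Therefore $ab>0$ whenever $q$ is a strong Pisot number. Our main result is the following criterion.

\begin{Theo}\label{main}
Consider a symmetric network with $ab\notin\{0,1\}$, and let $\delta(P)\triangleq\sup_{C\geq0}(\bar C-\Cs)$.
\begin{enumerate}
\item If $q$ is a strong Pisot number, then for all $P$ and $C$,
\begin{align}
\min\{2C,L\}\leq\Cs\leq\min\{2C,L+\varepsilon(P)\},\label{exact}
\end{align}
and $\delta(P)\leq\varepsilon(P)$.
\item If $ab=-1$, then $\delta(P)=O(1/P)$.
\item In all other cases, $\liminf_{P\to\infty}\delta(P)>0$.
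\end{enumerate}
\end{Theo}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

Theorem \ref{main} rests on two results that do not require symmetry. For algebraic $q$, let $\Nm$ be the norm from $\mathbb{Q}(q)$ to $\mathbb{Q}$, and put $\nu_0\triangleq|\Nm(q)|$ and $\nu_1\triangleq|\Nm(q-1)|$.

\begin{Theo}\label{ach}
Let $q$ be a strong Pisot number, and suppose that $|b/a|=(\nu_0\nu_1)^s$ for some $s\in[-1,1]$. Suppose also that
\begin{align}
r_1\triangleq\frac12\log\frac{\nu_0^{s}P_1}{|q|}>0,\qquad r_2\triangleq\frac12\log\frac{\nu_0^{-s}P_2}{|q|}>0.\nonumber
\end{align}
Then, for $(C_1,C_2)=(r_1,r_2)$, we have $\Cs=C_1+C_2=L$.
\end{Theo}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

\begin{Theo}\label{conv}
Fix $P_1/P_2$ and $a,b$ with $ab\notin\{0,1\}$. Suppose that, along some sequence with $P\to\infty$,
\begin{align}
\Cs\geq L-o(1)\qquad\text{and}\qquad C_1+C_2\leq L+o(1).\label{lossless}
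\end{align}
Then $q$ is a strong Pisot number, and $\max\{|a/b|,|b/a|\}\leq|q(q-1)|$.
\end{Theo}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

For integer $q$ we have $\nu_0\nu_1=|q(q-1)|$. Theorems \ref{ach} and \ref{conv} therefore decide whether (\ref{lossless}) is possible when $ab$ is rational, as well as when $|a|=|b|$.

In the scheme of Theorem \ref{ach}, the relays send scaled elements $V_1,V_2$ of the ring $\mathbb{Z}[q]$, and the destinations decode $V_1+V_2$ and $(q-1)V_1+qV_2$. The conjugates of $V_1$ and $V_2$ are not transmitted, but their spread determines how many symbols there are, and any dependence between the conjugates of the two decoded combinations costs rate. If $q_i$ is a real conjugate of $q$ and the corresponding conjugates of $V_1,V_2$ are independent Gaussians of variances $\lambda_1,\lambda_2>0$, the two combinations have covariance $(q_i-1)\lambda_1+q_i\lambda_2$. This can be made zero exactly when $0<q_i<1$.

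The closest earlier scheme is reverse compute-and-forward \cite{HongCaire}. With suitably matched powers, it attains (\ref{lossless}) when rescaling the columns of $\mathbf{H}$ gives an integer matrix of determinant $\pm1$. This requires $q$ to be an integer and $a,b$ to be rational. No network with $a=b\neq0$ is of this kind, since $(aq)^2=q(q-1)$ would be a nonzero square.

The proof of Theorem \ref{conv} has three steps:
1) the I-MMSE formula \cite{GSV}, which was applied to optimal broadcast codes in \cite{Bustin}, shows that each destination can almost remove its noise;
2) resampling a codeword along a binary tree, and then taking a conditionally independent copy as in \cite{ZhangYeung}, shows that a certain family of integer polynomials takes no value in $(0,1)$ at $q$; and
3) the argument of \cite{Campbell} shows that only strong Pisot numbers have this property.

\section{Numerical Results}
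If $q\neq0,1$ is a strong Pisot number of degree $d$, then $1\leq\nu_0\nu_1\leq4^{1-d}|q(q-1)|$. A bounded interval therefore contains only finitely many such $q$, and the symmetric gains for which $\delta(P)\to0$ accumulate only at $|a|=1$. For $1<q\leq4.5$ the degree is at most two. The quadratic cases are the larger roots of $x^2-ux+v$ with integers $1\leq v\leq u-2$. This gives the complete list of gains $a=b\in(0,0.88]$ with $\delta(P)\to0$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccccc}
$q$ & $2$ & $\frac{3+\sqrt5}{2}$ & $3$ & $2+\sqrt2$ & $2+\sqrt3$ & $4$ & $\frac{5+\sqrt{13}}{2}$\\ \hline
$a$ & 0.7071 & 0.7862 & 0.8165 & 0.8409 & 0.8556 & 0.8660 & 0.8761
\end{tabular}
\end{center}

The second entry is $a=\varphi^{-1/2}$. For this gain and $P=10^2$, $10^3$, $10^4$, we have $L=5.255$, $8.577$, $11.899$ and $\varepsilon(P)\leq0.152$, $0.016$, $0.0016$, respectively. At $P=10^3$, for instance, the sum capacity equals $2C$ for $C\leq4.288$, and no upper bound can improve on that of \cite{YLKS} by more than $0.016$ bit at any $C$.

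The examples in \cite{YLKS} are $a=b=0.9$ and $a=-b=0.9$, with $q=100/19$ and $q=100/181$. Both fall under the third case of Theorem \ref{main}, which concerns large $P$ and makes no claim about the value $P=10$ plotted there. The nearby gain $a=b=0.89945\ldots$ has $q=3+\sqrt5$ and falls under the first case.

\section{Conclusion}
For symmetric networks with $ab\notin\{0,1\}$, the upper bound of \cite{YLKS} is tight at high SNR, uniformly in the backhaul capacity, exactly when $ab=-1$ or $1/(1-ab)$ is a strong Pisot number. Two questions are left open. The first is the size of the gap for the other gains, for which our converse gives no useful numerical value. The second is whether (\ref{lossless}) is possible when $q$ is an irrational strong Pisot number and $\nu_0\nu_1<\max\{|a/b|,|b/a|\}\leq|q(q-1)|$.

\appendices
\section{Proof of Theorem \ref{ach}}\label{appA}

\subsection{A Coding Lemma}
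The following lemma combines the common linear hash of K\"orner and Marton \cite{KM} with the random binning method of \cite{OSRB}. Related uses of linear codes with nonuniform input distributions appear in \cite{LimCF}.

Let $\mathbb{F}$ be a finite field and $\mathbf{A}$ an invertible $2\times2$ matrix over $\mathbb{F}$. Suppose that each of finitely many \emph{modes} is used for a fixed fraction of the time. A mode specifies a distribution of $(V_1,V_2)$ on $\mathbb{F}^2$ and real channel inputs $X_j=x_j(V_j)$ with $E[X_j^2]<P_j$. Put $(U_1,U_2)^T\triangleq\mathbf{A}(V_1,V_2)^T$. Let $\bar H$ denote single-letter entropy averaged over the modes.

\begin{Lem}\label{coding}
A pair of positive rates $(R_1,R_2)$ is achievable if there is a $\kappa>0$ such that, for $k=1,2$ and all nonzero $c\in\mathbb{F}^2$,
\begin{gather}
\bar H(U_k|Y_k)<\kappa,\qquad\bar H(V_k)<\kappa+C_k,\label{pack}\\
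\kappa<\bar H(c_1U_1+c_2U_2),\qquad\kappa+R_k<\bar H(U_k),\qquad2\kappa+R_1+R_2<\bar H(U_1,U_2).\label{cover}
\end{gather}
\end{Lem}
\begin{IEEEproof}
Fix a schedule of modes and a small $\epsilon>0$. First consider an auxiliary experiment in which $(V_1^n,V_2^n)$ is drawn independently over time and the words $x_j(V_j^n)$ are transmitted. Let $\Phi$ be a uniformly random linear map from $\mathbb{F}^n$ to $\mathbb{F}^l$, where $l=\lceil n\kappa/\log|\mathbb{F}|\rceil$. Put $T\triangleq(\Phi U_1^n,\Phi U_2^n)$, and note that $T$ also determines $\Phi V_1^n$ and $\Phi V_2^n$. Using independent uniform random binnings, let $W_k$ be a bin index of $U_k^n$ of rate $R_k$, and $J_k$ a bin index of $V_k^n$ of rate $C_k$.

With probability tending to one, $V_k^n$ lies in a fixed list of at most $2^{n(\bar H(V_k)+\epsilon)}$ sequences, and $U_k^n$ lies in a list of at most $2^{n(\bar H(U_k|Y_k)+\epsilon)}$ sequences determined by $Y_k^n$. Two distinct sequences have the same image under $\Phi$ with probability $|\mathbb{F}|^{-l}$. By (\ref{pack}) and the union bound, $V_k^n$ can be recovered from $(T,J_k)$ with vanishing error probability. In the same way, $U_k^n$, and hence $W_k$, can be recovered from $(T,Y_k^n)$. The power constraints also hold with probability tending to one.

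Next we show that $(T,W_1,W_2)$ is almost uniform on its $M$ possible values. Write $U_c\triangleq c_1U_1+c_2U_2$. Call $u\in\mathbb{F}^{2\times n}$ typical if its probability is at most $2^{-n(\bar H(U_1,U_2)-\epsilon)}$ and $\Pr[U_c^n=c^Tu]\leq2^{-n(\bar H(U_c)-\epsilon)}$ for all $c\neq0$. Let $\pi$ be the image under $(T,W_1,W_2)$ of the distribution of $(U_1^n,U_2^n)$ restricted to typical $u$. Its total mass $\mu$ tends to one.

If $u-u'$ has rank two, then $u$ and $u'$ give the same $(T,W_1,W_2)$ with probability $1/M$. If it has rank one and $c^T(u-u')=0$, this probability is $O(2^{n(\kappa+R_c)})/M$, where $R_c\triangleq R_k$ if $c$ is a multiple of the $k$th unit vector, and $R_c\triangleq0$ otherwise. Adding the terms with $u=u'$, we obtain
\begin{align}
M\,E\sum\pi^2\leq1+\sum_{c\neq0}O\big(2^{n(\kappa+R_c-\bar H(U_c)+\epsilon)}\big)+O\big(2^{n(2\kappa+R_1+R_2-\bar H(U_1,U_2)+\epsilon)}\big)=1+o(1),\nonumber
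\end{align}
where the last step follows from (\ref{cover}). By the Cauchy--Schwarz inequality, the squared $\ell_1$ distance from $\pi$ to the uniform distribution is at most $M\sum\pi^2-2\mu+1$, whose mean tends to zero. We may thus fix $\Phi$ and the binnings so that this distance and all the error probabilities above vanish.

In the actual code, $T$ is uniform and known to all nodes, and $W_1,W_2$ are the messages. The source draws $(V_1^n,V_2^n)$ from its conditional distribution given $(T,W_1,W_2)$ in the auxiliary experiment, making an arbitrary choice where this is undefined, and sends $J_k$ to Relay $k$. The relay recovers $V_k^n$ and transmits $x_k(V_k^n)$, or the zero word if the power constraint would be violated. The error probability is at most the probability of a failure in the auxiliary experiment plus the variational distance of $(T,W_1,W_2)$ from uniform, and so it vanishes. Fixing the best value of $T$ and of the source's randomness gives a deterministic code.
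\end{IEEEproof}

\subsection{The Input Distributions}
Let $q_1=q,q_2,\ldots,q_d$ be the conjugates of $q$. Then
\begin{align}
\prod_{i=2}^dq_i=\frac{\nu_0}{|q|},\qquad\prod_{i=2}^d(1-q_i)=\frac{\nu_1}{|q-1|},\qquad q-1=abq.\label{products}
\end{align}
Let $\mathcal{R}\triangleq\mathbb{Z}[q]$. The map $\sigma:f(q)\mapsto(f(q_1),\ldots,f(q_d))$ identifies $\mathcal{R}$ with a lattice in $\mathbb{R}^d$, whose cell volume we call $v_0$. For $\beta\neq0$, the ideal $\beta\mathcal{R}$ is a sublattice of index $|\Nm(\beta)|$.

Let $\xi$ be a standard Gaussian variable conditioned on $|\xi|\leq\theta$. Its variance is less than one, and $h(\xi)\to\frac12\log2\pi e$ as $\theta\to\infty$. Let $G_1,G_2\in\mathbb{R}^d$ have mutually independent coordinates, each distributed as $\sqrt\lambda\,\xi$, where $\lambda$ runs through
\begin{align}
(P_1,\ q_2,\ldots,q_d)\ \text{ for }G_1,\qquad(a^2P_2,\ 1-q_2,\ldots,1-q_d)\ \text{ for }G_2.\nonumber
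\end{align}
For large $t$, let $V_j$ be the element of an ideal $\mathcal{I}_j$ for which $\sigma(V_j)$ is nearest to $tG_j$. We use two modes:
\begin{align}
&\text{Mode 1, with time fraction }(1+s)/2: && \mathcal{I}_1=\mathcal{I}_2=\mathcal{R},\nonumber\\
&\text{Mode 2, with time fraction }(1-s)/2: && \mathcal{I}_1=q\mathcal{R},\quad\mathcal{I}_2=(q-1)\mathcal{R}.\nonumber
\end{align}
In both modes, put
\begin{align}
X_1\triangleq\frac{V_1}{t},\qquad X_2\triangleq\frac{V_2}{at},\qquad U_1\triangleq V_1+V_2,\qquad U_2\triangleq(q-1)V_1+qV_2.\nonumber
\end{align}
Then $E[X_j^2]<P_j$ for large $t$, and by (\ref{products}),
\begin{align}
Y_1=\frac{U_1}{t}+Z_1,\qquad Y_2=\frac{U_2}{aqt}+Z_2.\label{outputs}
\end{align}
In Mode 2, $U_2$ lies in the ideal $q(q-1)\mathcal{R}$, which has index $\nu_0\nu_1$.

The values of $V_1,V_2,U_1,U_2$ in the two modes, together with $0$ and $q$, form a finite set. Let $\beta$ be the product of all nonzero differences of its elements. Choose a prime $p$ that does not divide $\Nm(\beta)$ and a maximal ideal $\mathfrak{p}$ of $\mathcal{R}$ containing $p$. Since $\Nm(\beta)\in\beta\mathcal{R}$, we have $\beta\notin\mathfrak{p}$, so reduction modulo $\mathfrak{p}$ is injective on the finite set. We may therefore regard the four variables as elements of the finite field $\mathbb{F}=\mathcal{R}/\mathfrak{p}$, in which $q\neq0$. The matrix that maps $(V_1,V_2)$ to $(U_1,U_2)$ has determinant one.

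\subsection{Evaluation of the Entropies}
Let $Q$ take values in a fixed lattice in $\mathbb{R}^d$ of cell volume $v$. Suppose that the $i$th coordinate of $Q/t$ can be estimated from $Y$ with mean-squared error at most $\lambda_i+o(1)$ as $t\to\infty$, where $\lambda_i>0$. If $D$ is independent and uniform on a Voronoi cell, then $H(Q|Y)=h(Q+D|Y)-\log v$. The maximum entropy bound gives
\begin{align}
H(Q|Y)\leq d\log\big(t\sqrt{2\pi e}\big)+\frac12\log\prod_{i=1}^d\lambda_i-\log v+o(1).\label{upperH}
\end{align}
If $Q$ is the lattice point nearest to $tG$, then $h(tG|Q)\leq\log v$, so that
\begin{align}
H(Q)\geq d\log t+h(G)-\log v.\label{lowerH}
\end{align}

We apply both estimates to $\sigma(V_j)$, and (\ref{upperH}) to $\sigma(U_k)$. By (\ref{outputs}), we may take $\lambda_1=1$ for $U_1$ and $\lambda_1=a^2q^2$ for $U_2$. For $i\geq2$ we use the estimate zero. This gives $\lambda_i=q_i+(1-q_i)=1$ for $U_1$, and
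\begin{align}
\lambda_i=(1-q_i)^2q_i+q_i^2(1-q_i)=q_i(1-q_i)\nonumber
\end{align}
for $U_2$. Let $\Gamma\triangleq d\log(t\sqrt{2\pi e})-\log v_0$. Using (\ref{products}) and the indices of the ideals, each entropy has the form $\Gamma+\frac12\log x$, with $x$ as follows:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
 & $H(V_1)$ & $H(V_2)$ & $H(U_1|Y_1)$ & $H(U_2|Y_2)$\\ \hline
Mode 1 & $\nu_0P_1/|q|$ & $|a/b|\,\nu_1P_2/|q|$ & $\leq1$ & $\leq|a/b|\,\nu_0\nu_1$\\
Mode 2 & $\nu_0^{-1}P_1/|q|$ & $|a/b|\,\nu_1^{-1}P_2/|q|$ & $\leq1$ & $\leq|a/b|\,(\nu_0\nu_1)^{-1}$
\end{tabular}
\end{center}
The entries hold up to errors that vanish as $t\to\infty$ and then $\theta\to\infty$. Average over the modes and use $|a/b|(\nu_0\nu_1)^s=1$. For any $\eta>0$, we can then choose $\theta$ and $t$ such that
\begin{align}
|\bar H(V_k)-\Gamma-r_k|<\eta,\qquad\bar H(U_k|Y_k)<\Gamma+\eta,\qquad k=1,2.\nonumber
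\end{align}
Since $V_1$ and $V_2$ are independent in each mode, $\bar H(U_1,U_2)=\bar H(V_1)+\bar H(V_2)$, and any linear combination in which $V_k$ has a nonzero coefficient has entropy at least $\bar H(V_k)$. In particular, $\bar H(U_k)\geq\bar H(V_k)$. Thus, for small $\eta$, Lemma \ref{coding} applies with $\kappa=\Gamma+\eta$, $C_k=r_k$ and $R_k=r_k-2\eta$. Letting $\eta\to0$ gives $\Cs\geq r_1+r_2=L$. The cut through the backhaul links gives the reverse inequality, and Theorem \ref{ach} is proved.

\section{Proof of Theorem \ref{conv}}\label{appB}
All limits are taken along the given sequence. For each $P$, choose a code with $R_1+R_2=\Cs-o(1)$, length $n\geq P$ and error probability at most $P^{-2}$. We write $\sH$, $\sh$ and $\sI$ for entropy, differential entropy and mutual information divided by $n$. Fano's inequality gives $\sH(W_k|Y_k)=o(1)$.

All random matrices below have $n$ columns and a fixed number of rows. The matrices that multiply them do not depend on $P$. We write $(V,V')$ for vertical concatenation, and $Z$ for an independent matrix of standard Gaussian entries. Define
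\begin{align}
\bK_V\triangleq\frac1nE[VV^T],\qquad\|V\|^2\triangleq\tr\bK_V,\qquad g(V)\triangleq\frac12\log\det\bK_V,\qquad\sI_r(V)\triangleq\sI(V;V+rZ).\nonumber
\end{align}
The notation $V\approx V'$ means that $\|V-V'\|\to0$. For any side information $T$ and any function $\psi$, the maximum entropy bound and the concavity of $\log\det$ give
\begin{align}
\sI(V;V+rZ|T)\leq\frac12\log\det\big(\bI+r^{-2}\bK_{V-\psi(T)}\big)\leq r^{-2}\|V-\psi(T)\|^2.\label{gauss}
\end{align}
Since independent noise does not decrease differential entropy, a single row $V$ satisfies
\begin{align}
\sI_1(V)-\sI_r(V)\leq\log r,\qquad r\geq1.\label{slope}
\end{align}
A \emph{stack} is a concatenation of a fixed number of $2\times n$ blocks, each distributed as $S$. The blocks may be dependent in any way.

\subsection{Codes That Approach the Broadcast Sum Capacity}
\begin{Lem}\label{basic}
The condition $\Cs\geq L-o(1)$ alone implies the following.
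\begin{enumerate}
\item $\sH(S)$, $\sI_1(S)$ and $g(S)$ all equal $L+o(1)$.
\item For any stack $V$ and any $T$ and $\psi$,
\begin{align}
\sH(V|T)\leq\frac12\log\det\big(\bI+\bK_{V-\psi(T)}\big)+o(1)\leq\|V-\psi(T)\|^2+o(1).\label{sep}
\end{align}
\item There are functions $\psi_k$ with $S_k\approx\psi_k(Y_k)$, $k=1,2$.
\item $\sH(X_1|X_2)\leq\frac12\log(\min\{b^2,1\}P_1)+o(1)$ and $\sH(X_2|X_1)\leq\frac12\log(\min\{a^2,1\}P_2)+o(1)$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
1) Since $S$ is a function of the messages, $\sH(S|S+Z)=o(1)$. Also,
\begin{align}
L-o(1)\leq\sI_1(S)\leq\tfrac12\log(1+\tr\bK_S+\det\bK_S).\nonumber
\end{align}
The claim follows because $\tr\bK_S=O(P)$ and $\det\bK_S\leq2^{2L}=P^2/q^2$.

2) We have $\sH(V|T)\leq\sI(V;V+Z|T)+\sH(V|V+Z)$. The last term is $o(1)$, block by block, and (\ref{gauss}) bounds the first.

3) Let $m_k\triangleq\|S_k-E[S_k|Y_k,W_k]\|^2$, and let $\tilde Y_k$ be $Y_k$ with further independent noise of unit variance. By the I-MMSE formula \cite{GSV}, the derivative of $\sI(S_k;\sqrt\gamma S_k+Z|W_k)$ in $\gamma$ is $\frac12\log e$ times the corresponding normalized minimum mean-squared error. This error is at least $m_k$ for $\frac12\leq\gamma\leq1$. Therefore
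\begin{align}
\sI(W_k;Y_k)-\sI(W_k;\tilde Y_k)&=\big[\sI_1(S_k)-\sI_{\sqrt2}(S_k)\big]-\big[\sI(S_k;Y_k|W_k)-\sI(S_k;\tilde Y_k|W_k)\big]\nonumber\\
&\leq\frac12-\frac{\log e}{4}m_k,\label{immse}
\end{align}
where (\ref{slope}) bounds the first bracket. By the independence of the messages and (\ref{gauss}),
\begin{align}
\sI(W_1;\tilde Y_1)+\sI(W_2;\tilde Y_2)\leq\sI_{\sqrt2}(S)\leq\tfrac12\log\det\big(\bI+\tfrac12\bK_S\big)\leq L-1+o(1).\nonumber
\end{align}
Adding (\ref{immse}) for $k=1,2$ gives $R_1+R_2\leq L-\frac{\log e}{4}(m_1+m_2)+o(1)$, so $m_k\to0$. Now replace $W_k$ in $E[S_k|Y_k,W_k]$ by the decoder's estimate. All values of $S_k$ and of this conditional mean have squared length $O(nP)$. The normalized squared error thus grows by at most $P^{-2}O(P)=o(1)$.

4) Let $H_{k1}\in\{1,b\}$ be the gain from Relay 1 to Destination $k$. It is nonzero, so by 3) we have $S\approx\psi(X_2,Y_k)$ for some $\psi$. By (\ref{sep}), $\sH(X_1|X_2,Y_k)=o(1)$. Hence, for both values of $k$,
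\begin{align}
\sH(X_1|X_2)\leq\sI(X_1;Y_k|X_2)+o(1)\leq\tfrac12\log(1+H_{k1}^2P_1)+o(1).\nonumber
\end{align}
The bound on $\sH(X_2|X_1)$ follows in the same way.
\end{IEEEproof}

Call a random matrix $V$ \emph{regular} if the eigenvalues of $\bK_V/P$ stay bounded away from zero and infinity. Regularity is preserved when rows are deleted, when $V$ is multiplied by an invertible matrix $\mathbf{D}$, and when $V$ is replaced by $V'\approx V$, since then $\bK_{V'}-\bK_V=o(\sqrt P)$. For regular $V$ and constant $r$,
\begin{align}
g(\mathbf{D}V)=g(V)+\log|\det\mathbf{D}|,\quad g(V')=g(V)+o(1),\quad\tfrac12\log\det(r^2\bI+\bK_V)=g(V)+o(1).\label{grules}
\end{align}
Up to a constant per row, $g$ is the entropy of a Gaussian vector. It is therefore submodular in the set of rows.

Applying (\ref{sep}) without side information, and using $\tr\bK_V=O(P)$, we find that for a stack $V$ of $m$ blocks,
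\begin{align}
\sH(V)\geq m\log P-O(1)\quad&\Longrightarrow\quad V\text{ is regular},\label{regular}\\
V\text{ is regular}\quad&\Longrightarrow\quad\sH(V)\leq g(V)+o(1).\label{packing}
\end{align}
Call a stack \emph{full} if it is regular and $\sH(V)=g(V)+o(1)$. By Lemma \ref{basic}, $S$ is full.

\subsection{Two Coordinate Systems}
From now on we also use $C_1+C_2\leq L+o(1)$. We consider two \emph{frames}. Each consists of a matrix $\bM$ of determinant $\pm1$, with rows $\ell_1,\ell_2$, and two observations $E_1,E_2$ of $S$:
\begin{align}
&\text{destination frame:} && \bM=\bI, && E_k=Y_k,\nonumber\\
&\text{relay frame:} && \bM=\sqrt{|1-ab|}\,\mathbf{H}^{-1}, && E_k=X_k.\nonumber
\end{align}
Let $\tau\geq1$ be the operator norm of the second matrix.

\begin{Lem}\label{frames}
In each frame, $\ell_kS\approx\psi_k(E_k)$ for some functions $\psi_k$, and for every fixed $r\in(0,1)$,
\begin{align}
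\sI(S;E_1)+\sI(S;E_2)&\leq g(\ell_1S)+g(\ell_2S)+o(1),\label{obs}\\
\sum_{k=1}^2\big[\sI_r(\ell_kS)-\sI_\tau(\ell_kS)\big]&\leq2\log\tau+o(1).\label{local}
\end{align}
\end{Lem}
\begin{IEEEproof}
In the destination frame, the first claim is part 3) of Lemma \ref{basic}, and (\ref{obs}) follows from (\ref{gauss}) and (\ref{grules}). Moreover, by (\ref{gauss}),
\begin{align}
\sI_r(S_k)\leq\sI(S_k;Y_k)+\sI(S_k;S_k+rZ|Y_k)=\sI_1(S_k)+o(1),\nonumber
\end{align}
which gives (\ref{local}) by (\ref{slope}).

In the relay frame, $\ell_kS$ is a multiple of $X_k$. Both $\sum_k\sI(S;E_k)$ and $\sum_k\sI_r(\ell_kS)$ are at most $\sH(X_1)+\sH(X_2)\leq L+o(1)$. Since $L=g(S)+o(1)$ and $g(S)\leq g(\ell_1S)+g(\ell_2S)$, we obtain (\ref{obs}). Finally, $\tau Z$ is distributed as $\bM Z$ plus independent Gaussian noise, so
\begin{align}
\sum_k\sI_\tau(\ell_kS)\geq\sh(\bM S+\tau Z)-\sh(\tau Z)\geq\sh(\bM(S+Z))-\sh(Z)-2\log\tau=\sI_1(S)-2\log\tau.\nonumber
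\end{align}
As $\sI_1(S)=L+o(1)$, this proves (\ref{local}).
\end{IEEEproof}

Each frame has two rank-one projections $\Pi_k\triangleq\bM^{-1}e_ke_k^T\bM$, where $e_k$ is the $k$th unit vector, and $\Pi_1+\Pi_2=\bI$. If $\Pi_k$ belongs to the destination frame and $\Pi'_j$ to the relay frame, then
\begin{align}
\tr(\Pi_k\Pi'_j)=H_{kj}(\mathbf{H}^{-1})_{jk}=\begin{cases}q,&j=k,\\1-q,&j\neq k.\end{cases}\label{trace}
\end{align}

\subsection{Splitting a Codeword}
To \emph{split} a block $S$ in a given frame, we do the following for $k=1,2$, using fresh randomness at every step: draw $E_k$ from its conditional distribution given $S$, and then draw $S^k$ from the posterior distribution of $S$ given $E_k$. The pair $(S^k,E_k)$ is distributed as $(S,E_k)$. Hence $S^k$ is distributed as $S$, and $\ell_kS^k\approx\psi_k(E_k)\approx\ell_kS$.

Define the \emph{remainder} of the split as $F\triangleq(\ell_1S^2,\ell_2S^1)$. Then
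\begin{align}
S\approx\Pi_1S^1+\Pi_2S^2,\qquad S^1\approx\Pi_1S+\Pi_2\bM^{-1}F,\qquad S^2\approx\Pi_2S+\Pi_1\bM^{-1}F.\label{linear}
\end{align}
The linear map from $(S,F)$ to $(S^1,S^2)$ in (\ref{linear}) has determinant $\pm1$, because in the coordinates of the frame it permutes four rows.

\begin{Lem}\label{split}
If $(T,S)$ is a full stack, with $T$ possibly empty, then so is $(T,S^1,S^2)$.
\end{Lem}
\begin{IEEEproof}
Let $\Delta\triangleq2g(S)-g(\ell_1S)-g(\ell_2S)$, and note that $\Delta=\log P+O(1)$. We have
\begin{align}
\sH(T,S^1,S^2)&\geq\sH(T,S,S^1,S^2)-o(1)\label{s1}\\
&\geq\sH(T,S)+\sH(S^1,S^2|T,S,E_1,E_2)-o(1)\nonumber\\
&=\sH(T,S)+2\sH(S)-\sI(S;E_1)-\sI(S;E_2)-o(1)\label{s2}\\
&\geq g(T,S)+\Delta-o(1),\label{s3}
\end{align}
where (\ref{s1}) follows from (\ref{linear}) and (\ref{sep}), (\ref{s2}) follows from the construction, and (\ref{s3}) follows from fullness and (\ref{obs}). By (\ref{regular}), the new stack is regular. Submodularity gives
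\begin{align}
g(T,S^1,S^2)\leq g(T,\ell_1S^1,\ell_2S^2)+\sum_{k=1}^2\big[g(S^k)-g(\ell_kS^k)\big]=g(T,S)+\Delta+o(1),\nonumber
\end{align}
where we used $(\ell_1S^1,\ell_2S^2)\approx\bM S$ and (\ref{grules}). Together with (\ref{s3}) and (\ref{packing}), this proves the lemma.
\end{IEEEproof}

\subsection{A Constraint on Polynomials in $q$}
\begin{Lem}\label{poly}
There are no integers $N\geq1$ and $0\leq c_i\leq\binom Ni$ for which
\begin{align}
\alpha\triangleq\sum_{i=0}^Nc_i\,q^i(1-q)^{N-i}\label{alpha}
\end{align}
lies in $(0,1)$.
\end{Lem}
\begin{IEEEproof}
Suppose that $0<\alpha<1$. We proceed in three steps.

\emph{1) The tree.} Starting from $S$, split every leaf in each of $N+1$ rounds, alternating between the two frames from round to round. Let $V$ be the stack of final leaves $S^w$, $w\in\{1,2\}^{N+1}$. It is full by Lemma \ref{split}. Let $\mathbf{F}$ be the concatenation of all remainders, and let $\Pi^{(j)}_k$ be the projections of round $j$. Put
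\begin{align}
\mathbf{A}_w\triangleq\Pi^{(1)}_{w_1}\cdots\Pi^{(N+1)}_{w_{N+1}},\qquad\mathbf{A}'_w\triangleq\Pi^{(N+1)}_{w_{N+1}}\cdots\Pi^{(1)}_{w_1}.\nonumber
\end{align}
Iterating (\ref{linear}), we obtain constant matrices $\mathbf{B}_w$ and $\mathbf{J}$, with $|\det\mathbf{J}|=1$, such that
\begin{align}
S\approx\sum_w\mathbf{A}_wS^w,\qquad S^w\approx\mathbf{A}'_wS+\mathbf{B}_w\mathbf{F},\qquad(S,\mathbf{F})\approx\mathbf{J}V.\label{tree}
\end{align}
A rank-one projection satisfies $\Pi\Pi'\Pi=\tr(\Pi\Pi')\Pi$. Applying this from the middle outwards and using (\ref{trace}) gives
\begin{align}
\mathbf{A}_w\mathbf{A}'_w=q^i(1-q)^{N-i}\,\Pi^{(1)}_{w_1},\nonumber
\end{align}
where $i$ is the number of $j\leq N$ with $w_j=w_{j+1}$. There are $\binom Ni$ words for each pair $(w_1,i)$. Let $\Omega$ contain $c_i$ of them for each pair. Then
\begin{align}
\sum_{w\in\Omega}\mathbf{A}_w\mathbf{A}'_w=\alpha\bI.\label{scalar}
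\end{align}

\emph{2) The copy.} Let $V_\Omega$ be the stack of leaves in $\Omega$. Draw a second copy of the whole tree, with the same leaves $V_\Omega$ and conditionally independent of the first tree given them. Let $\bar S$ be its root and $\bar V$ the stack of its leaves outside $\Omega$. Put $V^+\triangleq(V,\bar V)$, and let $m$ be its number of blocks. By fullness of $V$ and (\ref{packing}),
\begin{align}
\sH(V^+)=2\sH(V)-\sH(V_\Omega)\geq2g(V)-g(V_\Omega)-o(1).\nonumber
\end{align}
The right side is $m\log P+O(1)$, so $V^+$ is regular by (\ref{regular}). Submodularity gives $g(V^+)\leq2g(V)-g(V_\Omega)$, so $V^+$ is full. Applying (\ref{tree}) to both trees and using (\ref{scalar}), we have
\begin{align}
\bar S\approx\alpha S+\sum_{w\in\Omega}\mathbf{A}_w\mathbf{B}_w\mathbf{F}+\sum_{w\notin\Omega}\mathbf{A}_w\bar S^w.\nonumber
\end{align}
Let $Q\triangleq(\bar S,\mathbf{F},\bar V)$. Up to a vanishing error, it is the image of $(S,\mathbf{F},\bar V)$ under a block triangular matrix whose diagonal blocks are the $2\times2$ matrix $\alpha\bI$ and an identity. Hence $Q\approx\mathbf{D}V^+$ for a constant matrix $\mathbf{D}$ with $|\det\mathbf{D}|=\alpha^2$. So $Q$ is regular and
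\begin{align}
g(Q)=\sH(V^+)+2\log\alpha+o(1).\label{shrink}
\end{align}

\emph{3) The entropy count.} Fix $r\in(0,1)$. Let $Q'\triangleq Q+rZ$, and let $Q''$ be $Q'$ with further independent Gaussian noise of variance $\tau^2-r^2$. Then
\begin{align}
\sI_r(Q)-\sI_\tau(Q)&=\sh(Q'|Q'')-\sh(Q'|Q'',Q)\nonumber\\
&\leq\sum_{j=1}^{2m}\big[\sI_r(Q_j)-\sI_\tau(Q_j)\big]\label{c1}\\
&\leq2m\log\tau+o(1),\label{c2}
\end{align}
where $Q_j$ is the $j$th row. Here (\ref{c1}) holds because the first entropy is subadditive over the rows and the second is additive. For (\ref{c2}), the rows of $Q$ form $m$ pairs, and in each pair the two rows are individually distributed as $\ell_1S$ and $\ell_2S$ for one of the frames. Thus (\ref{local}) applies to every pair. By (\ref{c2}), (\ref{gauss}) and (\ref{grules}),
\begin{align}
\sI(V^+;Q')\leq\sI_r(Q)\leq\tfrac12\log\det(\tau^2\bI+\bK_Q)+o(1)=g(Q)+o(1).\label{c3}
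\end{align}
On the other hand, (\ref{sep}) with the estimate $\mathbf{D}^{-1}Q'$ gives
\begin{align}
\sH(V^+|Q')\leq cr^2+o(1),\label{c4}
\end{align}
where $c$ is the sum of the squared entries of $\mathbf{D}^{-1}$. Add (\ref{c3}) and (\ref{c4}), substitute (\ref{shrink}), and let $P\to\infty$. We obtain $0\leq2\log\alpha+cr^2$, which is false for small $r$.
\end{IEEEproof}

\subsection{Completion of the Proof}
Suppose that $q$ is not a strong Pisot number. We construct a number (\ref{alpha}) in $(0,1)$, contradicting Lemma \ref{poly}. The construction is the one given by Campbell \cite{Campbell} for totally real algebraic integers, and it applies to every real $q$. If $q\in(0,1)$, take $\alpha=q$. Otherwise $q\notin[0,1]$, and we use two classical facts.
\begin{enumerate}
\item Let $\mathcal{K}\subset\mathbb{R}$ be compact with transfinite diameter less than one. If a point of $\mathcal{K}$ is a zero of every $p\in\mathbb{Z}[x]$ with $\max_{\mathcal{K}}|p|<1$, then it is an algebraic integer all of whose conjugates lie in $\mathcal{K}$ \cite[Theorem 6.4]{Ferguson}.
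\item A real polynomial that is positive on $(0,1)$ has nonnegative coefficients in the basis $x^i(1-x)^{N-i}$, $0\leq i\leq N$, for all large $N$. This is due to Bernstein; see \cite[Lemma 2]{Campbell} for a proof.
\end{enumerate}
The set $\mathcal{K}\triangleq[0,1]\cup\{q\}$ has transfinite diameter $1/4$. A complete set of conjugate algebraic integers in $\mathcal{K}$ cannot contain $q$, since $q$ is not a strong Pisot number. Nor can it lie within $(0,1)$, since its product is an integer. So it is $\{0\}$ or $\{1\}$.

By the first fact, each point of $(0,1)\cup\{q\}$ is a non-zero of some integer polynomial of modulus less than one on $\mathcal{K}$. A nonzero polynomial has finitely many zeros, so there are finitely many such polynomials $p_j$ with no common zero in $(0,1)\cup\{q\}$. For a large integer $l$, the polynomial $f\triangleq\sum_jp_j^{2l}$ satisfies $0<f<1$ on this set. Expand it as $f=\sum_ic_ix^i(1-x)^{N-i}$ with $N$ large. The $c_i$ are integers, since $x^j=x^j(x+(1-x))^{N-j}$. The second fact, applied to $f$ and $1-f$, gives $0\leq c_i\leq\binom Ni$. Thus $\alpha=f(q)$ is as required, and $q$ must be a strong Pisot number.

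Finally, by part 1) of Lemma \ref{basic} and (\ref{lossless}),
\begin{align}
\sH(X_1|X_2)+\sH(X_2|X_1)=2\sH(S)-\sH(X_1)-\sH(X_2)\geq L-o(1).\nonumber
\end{align}
Part 4) of Lemma \ref{basic} then gives $|1-ab|\leq\min\{|a|,|b|\}$, i.e., $a^2q^2\geq1$ and $b^2q^2\geq1$. Since $abq^2=q(q-1)$, this is the stated bound on $|a/b|$ and $|b/a|$. Theorem \ref{conv} is proved.

\section{Proof of Theorem \ref{main}}\label{appC}
1) Here $ab>0$, so $a=b$. If $L\leq0$, the lower bound in (\ref{exact}) is trivial. Otherwise, Theorem \ref{ach} with $s=0$ gives $\Cs=L$ at $C=L/2$. Time-sharing with silence covers smaller $C$, and monotonicity covers larger $C$. The upper bound in (\ref{exact}) comes from the cuts through the two hops, and $\delta(P)\leq\varepsilon(P)$ follows from (\ref{sandwich}).

2) Changing the signs of $X_2$ and $Y_2$ if necessary, let $a=1$ and $b=-1$, and let $P>1$. We apply Lemma \ref{coding} with a single mode and with integer variables reduced modulo a large odd prime. The entropies follow from (\ref{upperH}) and (\ref{lowerH}) with $d=v=1$ and $\Gamma=\log(t\sqrt{2\pi e})$. They are stated up to arbitrarily small errors.
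\begin{itemize}
\item Let $V_1,V_2$ be independent roundings of $t\sqrt P\,\xi$, and put $X_j=V_j/t$, $U_1=V_1+V_2$ and $U_2=V_2-V_1$. Then $H(V_j)=\Gamma+\frac12\log P$. This is reverse compute-and-forward.
\item Let $U_1,U_2$ be independent roundings of $t\sqrt{2P}\,\xi$, and put $V_1=U_1-U_2$, $V_2=U_1+U_2$ and $X_j=V_j/(2t)$. Then $H(U_k)=\Gamma+\frac12\log2P$ and $H(V_j)\leq\Gamma+\frac12\log4P$.
\end{itemize}
In both cases $E[X_j^2]<P$ for large $t$, and $Y_k=U_k/t+Z_k$, so that $H(U_k|Y_k)\leq\Gamma$. Every nonzero linear combination has at least the entropy of one of the two independent variables. Taking $\kappa$ slightly above $\Gamma$, we obtain $\Cs\geq\log P$ at $C=\frac12\log P$ and $\Cs\geq\log2P$ at $C=\frac12\log4P$. Time-sharing gives
\begin{align}
\Cs\geq\min\left\{2C,\ C+\tfrac12\log P,\ \log2P\right\}\geq B-\tfrac12\log(1+1/P),\nonumber
\end{align}
and the claim follows from (\ref{sandwich}).

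3) Suppose that $\delta(P)\leq o(1)$ along some sequence with $P\to\infty$. There are two cases.

If $a=b$, take $C=L/2$. Since $|1-a^2|\leq\max\{a^2,1\}$, we have $f_A=f_B\geq L$, so $B=L$. By (\ref{sandwich}), condition (\ref{lossless}) holds, and $q$ is a strong Pisot number by Theorem \ref{conv}.

If $a=-b$, take $C=L-\frac12\log(\max\{a^2,1\}P)$. Then $f_A=f_B\geq L$, and $2C\geq L$ because $1+a^2\geq\max\{a^2,1\}$. So again $B=L$ and $\Cs\geq L-o(1)$. Parts 1) and 4) of Lemma \ref{basic} give
\begin{align}
L-o(1)\leq\sH(X_2)+\sH(X_1|X_2)\leq L+\frac12\log\frac{\min\{a^2,1\}}{\max\{a^2,1\}}+o(1).\nonumber
\end{align}
This forces $|a|=1$, i.e., $ab=-1$. Both conclusions are excluded in the third case, and Theorem \ref{main} is proved.

\end{document}
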